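# Sharp error bounds for nonlinear importance sampling with approximate weights, with an application to α-stable distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear importance sampler clips the $M_T$ largest of $M$ importance weights. Koblents, Míguez, Rodríguez and Schmidt proved an almost sure error bound of the form $WM^{-1/2+\upsilon}+C\epsilon$ for this sampler. Their result requires $M_T\le\sqrt M$, weights bounded above and below, and a uniform numerical error $\epsilon$ in the weights. Here the uniform error is replaced by an integrated error, which does not depend on the proposal and is essentially a necessary condition. The weights need only have finite variance, and the rate becomes $\sqrt{\log\log M/M}$. The admissible values of $M_T$ are determined exactly. For bounded weights they are $\log\log M\lesssim M_T\lesssim\sqrt{M\log\log M}$, so the bound is false without clipping. The best constant multiplying $\epsilon$ is also found. Finally, it is shown that α-stable posteriors violate the boundedness assumption. With $T$ observations and the usual proposals, the exact order of the error is $(\log M)^{-T}$. A modified proposal restores the Monte Carlo rate.

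## 1. Introduction

### 1.1. Nonlinear importance sampling

Importance sampling (IS) represents a target probability density function (pdf) by weighted draws from a proposal pdf. When the two densities are poorly matched, a few importance weights (IWs) dominate the rest. The nonlinear population Monte Carlo (NPMC) method [1] counters this by lowering the $M_T$ largest IWs to the value of the $M_T$-th largest one. We refer to one such stage as nonlinear importance sampling (NIS).

In many models, including the α-stable family, the likelihood has to be evaluated numerically. The output of NIS is then affected by sampling, clipping and numerical errors, which have to be controlled jointly.

### 1.2. Error bounds

Consistency of NIS with exact IWs was proved in [1]. Numerical errors were addressed by Koblents, Míguez, Rodríguez and Schmidt [2, Theorem 1]. They assume that the weight function $g$ and its approximations $g^\epsilon$ take values in an interval $[a^{-1},a]$, that $\sup|g-g^\epsilon|\le\epsilon$ and that $M_T\le\sqrt M$. They conclude that the error in the integral of a bounded function is almost surely (a.s.) at most

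$$
WM^{-1/2+\upsilon}+C\epsilon, \tag{1}
$$

where $\upsilon>0$ is arbitrary and the random variable $W$ depends on neither $M$ nor $\epsilon$. The last property is essential, because it allows the tolerance to decrease as $M$ grows. In [3, 4] the term $C\epsilon$ is removed for bounded random weights that are unbiased. This covers particle filter estimates of a likelihood, but not quadrature or truncation errors.

For exact IWs, unbounded weight functions are well understood [5–8], and other truncation and smoothing rules are studied in [9–11]. These works do not treat biased approximations of the weights. Posterior distributions are known to be Lipschitz with respect to integrated perturbations of the log-likelihood [12], but that result involves no sampling. Winsorized means are known to withstand heavy tails and the corruption of a given fraction of the sample [13]. In our problem every weight may be inexact, and only the first moment of the error is controlled.

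### 1.3. Contributions and organization of the paper

We strengthen (1) by allowing unbounded numerical errors that are small only on average. Theorem 1 compares NIS with approximate weights to standard IS with exact weights, for any integrable weight function. Theorem 2 turns this into an error bound with the optimal a.s. rate. Theorem 3 and Proposition 1 show that the range of $M_T$, the constant multiplying $\epsilon$ and the assumption on the errors cannot be improved.

In [2–4] clipping is a distortion that has to be kept small. Our results show that it is also necessary. For every target and proposal with finite-variance weights, a bound like (1) holds for all approximations in our class only if at least of the order of $\log\log M$ weights are clipped.

Two ingredients have clear precedents. The scale $\log\log M$ and the function that defines our constant appear in Kiefer's laws for extreme sample quantiles [14]; see also [15]. Our maximal inequality for clipped sums uses elementary symmetric polynomials, which have been used to test the mean of non-negative variables [16, 17].

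Section 2 describes the sampler and states the general results. Section 3 deals with the α-stable model of [2], and Section 4 contains the conclusions. All proofs are given in the appendices.

## 2. Algorithm

### 2.1. Importance sampling with clipped, approximate weights

Let $q$ be a pdf that is positive on $\mathsf S\subseteq\mathbb R^d$. Let $\pi=h/Z$ be the target pdf, where $h\ge0$ and $0<Z=\int_{\mathsf S}h<\infty$. The weight function is $g=h/q$. We write $(f,\mu)$ for the integral of $f$ with respect to $\mu$, and $B(\mathsf S)$ for the bounded Borel functions. We also write $\operatorname{osc}(f)=\sup f-\inf f$ and $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

Let $\theta^{(1)},\theta^{(2)},\dots$ be an i.i.d. sequence from $q$. Standard IS with exact weights yields

$$
\pi^M=\frac1{MZ_M}\sum_{i=1}^M g(\theta^{(i)})\,\delta_{\theta^{(i)}},\qquad Z_M=\frac1M\sum_{i=1}^M g(\theta^{(i)}).
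$$

Suppose that only approximations $g^\epsilon\ge0$ are available, indexed by a set of tolerances $\mathcal E\subseteq[0,\infty)$. Choose integers $M_T=M_T(M)\in\{1,\dots,M\}$, and let $\mathcal T$ be the $M_T$-th largest of $g^\epsilon(\theta^{(1)}),\dots,g^\epsilon(\theta^{(M)})$. The NIS approximation is

$$
\bar\pi^{M,\epsilon}=\frac{\sum_{i=1}^M\big(g^\epsilon(\theta^{(i)})\wedge\mathcal T\big)\,\delta_{\theta^{(i)}}}{\sum_{i=1}^M g^\epsilon(\theta^{(i)})\wedge\mathcal T}.
$$

Equal weights are used if the denominator vanishes. The choice $M_T=1$ gives standard IS with approximate weights.

### 2.2. Asymptotic convergence with approximate weights

A single assumption is imposed on the approximations.

**A.1.** *For each $\epsilon>0$ there is a deterministic Borel function $e_\epsilon\ge0$ with $(e_\epsilon,q)\le\epsilon$ such that $|g^{\epsilon'}-g|\le e_\epsilon$ for all $\epsilon'\in\mathcal E$ with $\epsilon'\le\epsilon$.*

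Within these envelopes, the computed weights may be random and may depend on the whole sample. The uniform error assumption of [2] is the case $e_\epsilon\equiv\epsilon$. Relative errors correspond to $e_\epsilon=\epsilon g/Z$.

If $g^\epsilon=h^\epsilon/q$, then A.1 says that $|h^\epsilon-h|$ has an envelope with Lebesgue integral at most $\epsilon$. This condition does not involve $q$, whereas a uniform bound on $|g^\epsilon-g|$ deteriorates wherever $q$ is small.

The results are stated in terms of

$$
I(\Gamma)=\log\Gamma+\frac1\Gamma-1\quad(\Gamma\ge1),\qquad c=\liminf_{M\to\infty}\frac{M_T}{\log\log M},\qquad r_M=\sqrt{\frac{\log\log M}{M}}.
$$

The function $I$ increases from $0$ to $\infty$. We define $\Gamma_c$ by

$$
I(\Gamma_c)=1/c,
$$

with $\Gamma_\infty=1$ and $\Gamma_0=\infty$. Finally, $\Lambda_M$ denotes the sum of the $M_T$ largest normalized *exact* weights.

The first theorem needs no condition on $g$ beyond $0<Z<\infty$.

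**Theorem 1.** *Assume A.1.*

*(a) Fix a positive $\epsilon\in\mathcal E$, an integer $j\ge1$ and $\Gamma>1$. With probability at least $1-e^{-jI(\Gamma)}$,*

$$
d_{TV}(\bar\pi^{M,\epsilon},\pi^M)\le\Big(1+\frac{M_T}{M_T-j+1}\Big)\Lambda_M+\frac{\Gamma\epsilon}{Z_M} \tag{2}
$$

*simultaneously for all $M\ge M_T\ge j$ such that $Z_M>0$.*

*(b) Let $c>0$ and $\Gamma>\Gamma_c$. There are a constant $C=C(c,\Gamma)$ and an a.s. finite random variable $M_0$ such that*

$$
d_{TV}(\bar\pi^{M,\epsilon},\pi^M)\le C\Lambda_M+\frac{\Gamma\epsilon}{Z}\qquad\text{for all }M\ge M_0\text{ and all }\epsilon\in\mathcal E. \tag{3}
$$

See Appendix B for the proof. When the weights have finite variance, we obtain the following stronger form of (1).

**Theorem 2.** *Assume A.1, let $g\in L^p(q)$ for some $2\le p\le\infty$, and suppose that*

$$
c>0\qquad\text{and}\qquad (M_T/M)^{1-1/p}=O(r_M). \tag{4}
$$

*For every $\Gamma>\Gamma_c$ and $f\in B(\mathsf S)$ there is an a.s. finite random variable $W$ such that*

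$$
\big|(f,\bar\pi^{M,\epsilon})-(f,\pi)\big|\le W\sqrt{\frac{\log\log M}{M}}+\Gamma\,\frac{\operatorname{osc}(f)}{Z}\,\epsilon
\qquad\text{for all }M\ge3,\ \epsilon\in\mathcal E. \tag{5}
$$

*If $p<\infty$, or if (4) holds with $o(r_M)$, then $W$ may be replaced by $\sqrt2\,\sigma_f+o(1)$ as $M\to\infty$, uniformly in $\epsilon$. Here $\sigma_f^2=Z^{-2}\big(g^2(f-(f,\pi))^2,q\big)$.*

The proof is given in Appendix C. The constant $\sqrt2\,\sigma_f$ is that of the law of the iterated logarithm (LIL) for standard IS with exact weights. For bounded $g$ and the choice $M_T\approx\sqrt M$ recommended in [2], the theorem gives this constant together with any $\Gamma>1$.

### 2.3. Optimality of the bounds

Neither the conditions (4) nor the constant $\Gamma_c$ can be improved.

**Theorem 3.** *Let $M_T$ be non-decreasing in $M$.*

*(a) Let $q$ and $g\in L^2(q)$ be arbitrary, let $M_T/M\to0$ and let $\Gamma<\Gamma_c$. There are an indicator function $f$ and deterministic approximations satisfying A.1 such that*

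$$
\sup_{M,\ \epsilon\in\mathcal E}M^{1/3}\Big(\big|(f,\bar\pi^{M,\epsilon})-(f,\pi)\big|-\frac{\Gamma\epsilon}{Z}\Big)=\infty\quad\text{a.s.} \tag{6}
$$

*If $c=0$, the same $f$ and the same approximations serve for every finite $\Gamma$.*

*(b) Let $2\le p\le\infty$ and suppose that the second condition in (4) fails. For $q$ uniform on $(0,1)$, there are $g\in L^p(q)$ with $g\ge1$ and an indicator function $f$ such that, with exact weights,*

$$
\limsup_{M\to\infty}r_M^{-1}\big|(f,\bar\pi^{M,0})-(f,\pi)\big|=\infty\quad\text{a.s.}
$$

Appendix D contains the proof. Together, Theorems 2 and 3 give a characterization for non-decreasing $M_T$. A bound (5) with finite $\Gamma$ holds for all $q$, all $g\in L^p(q)$ and all approximations satisfying A.1 **if and only if**

$$
\log\log M\ \lesssim\ M_T\ \lesssim\ M\Big(\frac{\log\log M}{M}\Big)^{p/(2p-2)}.
$$

For $p=\infty$ the upper limit is $\sqrt{M\log\log M}$. For $p=2$ the two limits coincide.

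Assumption A.1 is itself necessary when the tolerances form a geometric sequence. Note that multiplying $g^\epsilon$ by a positive constant does not change $\bar\pi^{M,\epsilon}$.

**Proposition 1.** *Let $\mathcal E=\{2^{-n}:n\ge0\}$ and $M_T/M\to0$, and let the $g^\epsilon$ be deterministic with $0<(g^\epsilon,q)<\infty$. Suppose that for each $f\in B(\mathsf S)$ there is a constant $C_f$ such that*

$$
\limsup_{M\to\infty}|(f,\bar\pi^{M,\epsilon})-(f,\pi)|\le C_f\,\epsilon\quad\text{a.s., for every }\epsilon\in\mathcal E.
$$

*Then the functions $Zg^\epsilon/(g^\epsilon,q)$ satisfy A.1 with $(e_\epsilon,q)\le C\epsilon$ for some constant $C$.*

This is proved at the end of Appendix C.

### 2.4. Remarks

If $e_\epsilon\equiv\epsilon$, Lemma 1 below gives (2) deterministically, with $j=1$ and $\Gamma=1$. Theorem 2 then holds for every $\Gamma>1$ without the condition $c>0$. In particular, both inequalities of [2, Theorem 1], with and without clipping, are recovered.

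The proofs of Theorems 1 and 2 are valid on any probability space. Unbiased random weights, as in [3, 4], are therefore included by appending the auxiliary random variables to $\theta$.

Theorem 1(a) also applies, conditionally on the past, to each iteration of the NPMC algorithm. Since A.1 does not involve the proposal, the same $\epsilon$ serves at every iteration. Thus (2) holds at all of $L$ iterations with probability at least $1-Le^{-jI(\Gamma)}$. We do not study the convergence of the proposals themselves.

## 3. Bayesian inference in α-stable models

### 3.1. Model description

Let $s(y;\theta)$ be the α-stable pdf in the 0-parameterization, with $\theta=(\alpha,\beta,\gamma,\delta)$. As in [2], the prior is uniform on

$$
\mathsf S=(0,2]\times[-1,1]\times(0,\bar\gamma]\times[-D,D],
$$

so we take $h(\theta)=\prod_{t=1}^Ts(y_t;\theta)$. We assume that $T\ge2$ and that the observations are distinct. We also assume that none of them equals $\pm D$ and that at least one lies in $(-D,D)$.

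Let $\Delta$ be the smallest distance between two observations. Stable densities are unimodal [18], and a unimodal pdf with mode $m$ is at most $1/|y-m|$ at $y$. At most one observation lies at distance less than $\Delta/2$ from the mode, hence

$$
h(\theta)\le(2/\Delta)^{T-1}\sum_{t=1}^Ts(y_t;\theta). \tag{7}
$$

Since $\int_{\mathbb R} s(y_t;\theta)\,d\delta=1$, the posterior is proper and Theorem 1 applies.

### 3.2. Exact convergence rate

DuMouchel [19] observed that the stable likelihood is unbounded as $\alpha\to0$ with the location close to an observation. The assumptions behind (1) therefore fail on $\mathsf S$. The next theorem shows that the conclusion fails as well, and gives the true rate. Define

$$
K=\frac{\bar\gamma}{Z}\int_0^\infty v^{T-1}e^{-e^v}dv\ \sum_{j:\,|y_j|<D}\ \int_{-1}^1\prod_{t\ne j}\frac{1+\beta\operatorname{sign}(y_t-y_j)}{2e\,|y_t-y_j|}\,d\beta\ >0.
$$

**Theorem 4.** *Let $q$ be bounded above and away from zero on $\mathsf S$, as are the prior and any non-degenerate truncated Gaussian pdf. Then*

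$$
\pi(g>u)\sim K(\log u)^{-T}\qquad\text{as }u\to\infty,
$$

*so $g\notin L^p(q)$ for every $p>1$. If $M_T=M^{\kappa+o(1)}$ with $0<\kappa<1$, the NIS estimate of the posterior mean of $\alpha$, computed with exact weights, satisfies*

$$
\lim_{M\to\infty}(\log M)^T\big[(\alpha,\bar\pi^{M,0})-(\alpha,\pi)\big]=\frac{K\,(\alpha,\pi)}{(1-\kappa)^T}\quad\text{a.s.}
$$

The proof is in Appendix E. The constant $K$ can be very small when the data do not support low values of $\alpha$, so the theorem does not conflict with the simulations in [2].

### 3.3. Recovering the Monte Carlo rate

Inequality (7) suggests a defensive mixture in the sense of [20]. Take

$$
q(\theta)\propto q_0(\theta)+\sum_{t=1}^Ts(y_t;\theta),\qquad\theta\in\mathsf S,
$$

where $q_0$ is a positive multiple of a Gaussian pdf. If $\delta$ ranges over $\mathbb R$, the $t$-th term has mass $4\bar\gamma$. It is simulated by drawing $(\alpha,\beta,\gamma)$ from the prior, drawing a stable variable $Y$ with parameters $(\alpha,\beta,\gamma,0)$ and setting $\delta=y_t-Y$. Draws from the mixture that fall outside $\mathsf S$ are discarded.

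By (7), the resulting weight function is bounded. Theorem 2 then applies with $p=\infty$ on the whole prior support, for any numerical evaluation of the weights that satisfies A.1.

## 4. Conclusions

We have extended the error bound of [2] to unbounded weights and to numerical errors that are small only in an integrated sense. In this setting we have found the optimal a.s. rate, the optimal constant for the numerical error and the exact range of the clipping parameter. The lower end of that range gives a guarantee that holds with clipping and fails without it. For α-stable posteriors, the usual proposals converge only logarithmically, and a defensive component centred on the observations restores the Monte Carlo rate.

## Appendix A. Two lemmas on clipped sums

For $x\in[0,\infty)^M$, let $x_{(1)}\ge\dots\ge x_{(M)}$ be its ordered entries, and set

$$
S_j(x)=\sum_{i=1}^M x_i\wedge x_{(j)},\qquad H_k(x)=\sum_{i=1}^kx_{(i)}.
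$$

Note that $S_j(x)$ is non-increasing in $j$, and $S_1(x)=\sum_ix_i$.

**Lemma 1.** *Let $w,\hat w,x\in[0,\infty)^M$ satisfy $|\hat w_i-w_i|\le x_i$ and $\sum_iw_i>0$. Let $1\le j\le k\le M$ and $\bar w_i=\hat w_i\wedge\hat w_{(k)}$. The total variation distance between the normalized versions of $\bar w$ and $w$ is at most*

$$
\frac1{\sum_iw_i}\Big[S_j(x)+\Big(1+\frac{k}{k-j+1}\Big)H_k(w)\Big].
$$

*Proof.* At most $j-1$ indices have $x_i>x_{(j)}$, and at most $k-j$ have $w_i>w_{(k-j+1)}$. Since $\hat w_i\le x_i+w_i$, it follows that

$$
\hat w_{(k)}\le x_{(j)}+w_{(k-j+1)}.
$$

Let $J=\{i:x_i>x_{(j)}\}$ and $J'=\{i:\hat w_i>\hat w_{(k)}\}$, so that $|J|<j$ and $|J'|<k$.

For $i\notin J$ we have $\bar w_i-w_i\le x_i$, and for $i\in J$ we have $\bar w_i-w_i\le x_{(j)}+w_{(k-j+1)}$. In the other direction, $w_i-\bar w_i\le x_i$ for $i\notin J\cup J'$, and $w_i-\bar w_i\le w_i$ always. Hence

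$$
|\bar w_i-w_i|\le x_i\wedge x_{(j)}+w_{(k-j+1)}\mathbf 1_J(i)+w_i\mathbf 1_{J\cup J'}(i).
$$

Summing over $i$ and using $w_{(k-j+1)}\le H_k(w)/(k-j+1)$ gives

$$
\sum_i|\bar w_i-w_i|\le S_j(x)+\Big(\frac{j-1}{k-j+1}+2\Big)H_k(w),
$$

which is the bracket in the statement.

Let $V=\max(\sum_iw_i,\sum_i\bar w_i)$. Both normalized vectors dominate $(w_i\wedge\bar w_i)/V$ entrywise. Their distance is therefore at most

$$
1-\frac1V\sum_iw_i\wedge\bar w_i\le\frac{\sum_i|\bar w_i-w_i|}{\sum_iw_i}.\qquad\square
$$

The second lemma obtains an exponential bound, uniform in $M$, from a first moment alone.

**Lemma 2.** *Let $x_1,x_2,\dots$ be i.i.d. and non-negative, with mean at most $\mu>0$. For every integer $j\ge1$ and every $\Gamma>1$,*

$$
\mathbb P\big(S_j(x_1,\dots,x_M)>\Gamma M\mu\ \text{ for some }M\ge j\big)\le e^{-jI(\Gamma)}.
$$

*Proof.* Let $m=\lceil j(1-1/\Gamma)\rceil\in\{1,\dots,j\}$. For $M\ge m$, let $U_M$ be the average of $x_{i_1}\cdots x_{i_m}$ over all ordered $m$-tuples of distinct indices in $\{1,\dots,M\}$. A U-statistic of i.i.d. variables with an integrable kernel is a reverse martingale in $M$ [21, Chapter 5]. Doob's inequality gives

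$$
\mathbb P\Big(\sup_{M\ge m}U_M>\lambda\Big)\le\mu^m/\lambda. \tag{8}
$$

Fix $M\ge j$, and put $z_i=x_i\wedge x_{(j)}$ and $S=\sum_iz_i$. Since $S\ge jx_{(j)}$, each $z_i$ is at most $S/j$. The sum of the $z_i$ with any $l$ indices omitted is thus at least $S(1-l/j)$. Summing successively over $i_m,\dots,i_1$, we obtain

$$
U_M\ge M^{-m}\sum_{i_1,\dots,i_m\text{ distinct}}z_{i_1}\cdots z_{i_m}\ge\Big(\frac SM\Big)^m\prod_{l=0}^{m-1}\Big(1-\frac lj\Big).
$$

The function $u\mapsto\log(\Gamma(1-u/j))$ is decreasing, and it is positive for $u<j(1-1/\Gamma)$, in particular at $u=0,\dots,m-1$. Therefore

$$
\sum_{l=0}^{m-1}\log\big(\Gamma(1-l/j)\big)\ge\int_0^{j(1-1/\Gamma)}\log\big(\Gamma(1-u/j)\big)\,du=jI(\Gamma).
$$

So $S>\Gamma M\mu$ implies $U_M>\mu^me^{jI(\Gamma)}$, and (8) completes the proof. $\square$

## Appendix B. Proof of Theorem 1

For part (a), apply Lemma 2 to $x_i=e_\epsilon(\theta^{(i)})$ with $\mu=\epsilon$. Then apply Lemma 1 with $w_i=g(\theta^{(i)})$, $\hat w_i=g^\epsilon(\theta^{(i)})$ and $k=M_T$.

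For part (b), we rescale the weights and the tolerances so that $Z=1$. Choose, in this order,

- $\Gamma'\in(\Gamma_c,\Gamma)$;
- $c'\in(0,c)$ with $c'I(\Gamma')>1$;
- $\xi\in(0,1)$ with $(1-\xi)c>c'$;
- $B>1$ with $B^2\Gamma'\le\Gamma$.

Set $\epsilon_n=B^{-n}$ and $j(M)=\lceil(1-\xi)M_T\rceil$, and for $n\ge2$ set $j_n=\lceil c'\log n\rceil$. Write $x^{n,M}$ for the vector $(e_{\epsilon_n}(\theta^{(i)}))_{i\le M}$.

By Lemma 2, the probability that $S_{j_n}(x^{n,M})>\Gamma'M\epsilon_n$ for some $M\ge j_n$ is at most $n^{-c'I(\Gamma')}$. This is summable. Hence there is an a.s. finite $n_0\ge2$ such that

$$
S_{j_n}(x^{n,M})\le\Gamma'M\epsilon_n\qquad\text{for all }n\ge n_0\text{ and }M\ge j_n.
$$

If $B^n\le M$, then $j_n\le c'\log\log M+O(1)$, which is at most $j(M)$ for large $M$. For each of the finitely many $n<n_0$, the strong law of large numbers gives $S_1(x^{n,M})\le\Gamma'M\epsilon_n$ for large $M$. Since $S_j$ is non-increasing in $j$ and $Z_M\to1$, there is an a.s. finite $M_0$ such that, for $M\ge M_0$,

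$$
Z_M\ge1/B\qquad\text{and}\qquad S_{j(M)}(x^{n,M})\le\Gamma'M\epsilon_n\quad\text{whenever }1\le B^n\le M. \tag{9}
$$

Fix $M\ge M_0$ and $\epsilon\in\mathcal E$. Inequality (3) is trivial if $\epsilon\ge1$. Otherwise, let $n\ge0$ be the largest integer with $\epsilon_n\ge\max(\epsilon,1/M)$. Then $B^n\le M$ and $\epsilon_n\le B(\epsilon+1/M)$, and A.1 gives $|g^\epsilon-g|\le e_{\epsilon_n}$.

Apply Lemma 1 with $j=j(M)$, for which $M_T-j+1\ge\xi M_T$. Together with (9), this yields

$$
d_{TV}(\bar\pi^{M,\epsilon},\pi^M)\le(1+1/\xi)\Lambda_M+B^2\Gamma'(\epsilon+1/M).
$$

Since $\Lambda_M\ge1/M$, inequality (3) holds with $C=1+1/\xi+\Gamma$. $\square$

## Appendix C. Proofs of Theorem 2 and Proposition 1

Write $g_i=g(\theta^{(i)})$ and suppose that $M_T/M\to0$. If $g\in L^p(q)$ with $1\le p<\infty$, Hölder's inequality gives, for every $u>0$,

$$
Z_M\Lambda_M\le\Big(\frac{M_T}M\Big)^{1-1/p}\Big(\frac{M_T}Mu^p+\frac1M\sum_{i=1}^Mg_i^p\,\mathbf 1\{g_i>u\}\Big)^{1/p}.
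$$

Letting first $M\to\infty$ and then $u\to\infty$, we find

$$
\Lambda_M=o\big((M_T/M)^{1-1/p}\big)\quad\text{a.s.} \tag{10}
$$

For $p=\infty$ we have directly $\Lambda_M=O(M_T/M)$ a.s.

*Proof of Theorem 2.* Condition (4) implies $M_T/M\to0$. By the estimates above, $\Lambda_M=O(r_M)$ a.s., and $\Lambda_M=o(r_M)$ under the additional condition in the theorem. Moreover,

$$
(f,\pi^M)-(f,\pi)=\frac1{MZ_M}\sum_{i=1}^Mg_i\big(f(\theta^{(i)})-(f,\pi)\big),
$$

and the summands are i.i.d. with mean zero and variance $Z^2\sigma_f^2<\infty$. The Hartman–Wintner LIL gives

$$
\limsup_{M\to\infty}r_M^{-1}|(f,\pi^M)-(f,\pi)|=\sqrt2\,\sigma_f\quad\text{a.s.} \tag{11}
$$

Now combine (3), (11) and the inequality $|(f,\mu)-(f,\nu)|\le\operatorname{osc}(f)\,d_{TV}(\mu,\nu)$. This proves both claims for large $M$, uniformly in $\epsilon$. For the finitely many remaining $M$ the error is at most $\operatorname{osc}(f)$, which is absorbed into $W$. $\square$

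*Proof of Proposition 1.* Let $\tilde g^\epsilon=Zg^\epsilon/(g^\epsilon,q)$. Treat $\tilde g^\epsilon$ as an exact weight function, and apply Lemma 1 with $x=0$ and $j=1$, together with (10) for $p=1$. By the strong law, $(f,\bar\pi^{M,\epsilon})\to(f\tilde g^\epsilon,q)/Z$ a.s.

The hypothesis therefore says that the functionals $f\mapsto\epsilon^{-1}(f(\tilde g^\epsilon-g),q)$ are pointwise bounded on the Banach space $B(\mathsf S)$. By the uniform boundedness principle, $(|\tilde g^\epsilon-g|,q)\le C'\epsilon$ for all $\epsilon\in\mathcal E$ and some constant $C'$. The envelope

$$
e_\epsilon=\sum_{\epsilon'\in\mathcal E,\ \epsilon'\le\epsilon}|\tilde g^{\epsilon'}-g|
$$

then satisfies $(e_\epsilon,q)\le2C'\epsilon$. $\square$

## Appendix D. Proof of Theorem 3

### Part (a)

We may assume that $Z=1$.

Suppose first that $c=\infty$, so that $\Gamma<1$. Choose a set $A$ with $0<\pi(A)<1$, and take $f=\mathbf 1_A$, $\epsilon=\pi(A)$, $\mathcal E=\{\epsilon\}$ and $g^\epsilon=g\mathbf 1_{A^c}$. Then A.1 holds. Since $M_T/M\to0$, the threshold $\mathcal T$ is a.s. positive for large $M$. From then on $(f,\bar\pi^{M,\epsilon})=0$, so the error equals $\epsilon$ and (6) follows.

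Now let $c<\infty$. We construct errors that, infinitely often, affect exactly $M_T$ samples and hence survive the clipping.

*Choice of scales.* If $c>0$, choose $\Gamma'$ with $\max(\Gamma,1)<\Gamma'<\Gamma_c$, and an integer $B\ge2$ with $(1-1/B)^2\Gamma'>\Gamma$. If $c=0$, take $B=2$. Put

$$
M_n=B^{4n},\qquad\epsilon_n=B^{-n},\qquad k_n=M_T(M_n).
$$

Choose sample sizes $M^{(m)}\to\infty$ along which $M_T/\log\log M\to c$. Let $N_m$ be the largest $n$ with $M_n\le M^{(m)}$, and let $\mathcal N$ be the set of integers $n\ge2$ in $\bigcup_m[N_m/2,N_m]$. Since $\log\log M^{(m)}=\log N_m+O(1)$ and $M_T$ is non-decreasing,

$$
\limsup_{n\in\mathcal N}\frac{k_n}{\log n}\le c.
$$

The $m$-th block contributes at least $N_m^{1-b}/2$ to the sum of $n^{-b}$ for large $m$, so

$$
\sum_{n\in\mathcal N}n^{-b}=\infty\quad\text{for every }b\in(0,1). \tag{12}
$$

Set $G_n=\Gamma'$ if $c>0$. If $c=0$, set $G_n=\exp\sqrt{(\log n)/k_n}$, which tends to infinity along $\mathcal N$ and satisfies $k_nI(G_n)\le\sqrt{k_n\log n}$. In both cases,

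$$
\limsup_{n\in\mathcal N}\frac{k_nI(G_n)}{\log n}<1. \tag{13}
$$

*The approximations.* The numbers $p_n=k_n/(G_nM_n)$ are summable over $\mathcal N$. Since $q$ has no atoms, there are sets $A_n$, $n\in\mathcal N$, that are independent under $q$ and satisfy $q(A_n)=p_n$. As $\pi\ll q$, we may discard finitely many $n$ so that $A=\bigcup_nA_n$ has $\pi(A)\le1/B$. Define $f=\mathbf 1_A$, $\mathcal E=\{\epsilon_n:n\in\mathcal N\}$ and

$$
g^{\epsilon_n}=\max(g,\lambda_n\mathbf 1_{A_n}),\qquad\lambda_n=(1-1/B)\,\epsilon_n/p_n.
$$

Assumption A.1 holds with $e_\epsilon=\sum_{n\in\mathcal N:\,\epsilon_n\le\epsilon}\lambda_n\mathbf 1_{A_n}$, as is seen by summing a geometric series.

*The events.* Let $E_n$ be the event that exactly $k_n$ of the first $M_n$ samples lie in $A_n$. These events are independent, because the variables $\mathbf 1_{A_n}(\theta^{(i)})$ are independent over all pairs $(n,i)$. Using $k_n^2/M_n\to0$ and $k!\le e\sqrt k\,(k/e)^k$, we get

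$$
\mathbb P(E_n)=(1+o(1))\,e^{-k_n/G_n}\frac{(k_n/G_n)^{k_n}}{k_n!}\ge\frac{1+o(1)}{e\sqrt{k_n}}\,e^{-k_nI(G_n)}.
$$

By (12), (13) and $k_n=O(\log n)$, these probabilities have an infinite sum. Hence a.s. infinitely many $E_n$ occur.

*The error on $E_n$.* We have $\lambda_n\ge M_n^{3/4}/(2k_n)$, whereas a.s.

$$
\max_{i\le M_n}g_i\le\Big(\sum_{i\le M_n}g_i^2\Big)^{1/2}=O(M_n^{1/2})=o(\lambda_n).
$$

So on $E_n$, for large $n$, the $k_n$ largest computed weights all equal $\lambda_n$, and clipping changes nothing. The numerical errors add a total weight $M_nx_n$ to samples in $A$, where

$$
x_n=(1+o(1))\frac{\lambda_nk_n}{M_n}=(1+o(1))(1-1/B)\,G_n\epsilon_n\to0.
$$

Consequently,

$$
(f,\bar\pi^{M_n,\epsilon_n})-(f,\pi^{M_n})=\big(1-(f,\pi^{M_n})\big)\frac{x_n}{Z_{M_n}+x_n}.
$$

By (11), $(f,\pi^{M_n})=\pi(A)+o(\epsilon_n)$. Thus, a.s. for infinitely many $n$,

$$
(f,\bar\pi^{M_n,\epsilon_n})-(f,\pi)\ge(1+o(1))(1-1/B)^2G_n\epsilon_n.
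$$

Since $M_n^{1/3}\epsilon_n\to\infty$, (6) follows. When $c=0$, the construction does not depend on $\Gamma$. $\square$

### Part (b)

Choose $M_n\uparrow\infty$ so that $k_n=M_T(M_n)$ and $\rho_n=k_n/M_n$ satisfy $\rho_n^{1-1/p}\ge4^nr_{M_n}$. Since $\rho_n^{1/2}\ge\rho_n^{1-1/p}$, we have $k_n\to\infty$. Define

$$
d_n=2^{-n}\rho_n^{-1/p},\qquad g=1+\sum_{n\ge1}d_n\mathbf 1_{(0,\rho_n/4)},\qquad f=\mathbf 1_{(1/2,1)}.
$$

Then $\|g\|_{L^p(q)}\le2$.

With probability tending to one, the number of the first $M_n$ samples that lie in $(0,\rho_n/4)$ is between $k_n/8$ and $k_n/2$. On this event the threshold is the weight of a sample outside that interval. Clipping therefore lowers each weight inside the interval by at least $d_n$, and removes a total weight of at least $d_nk_n/8$. The weights in $(1/2,1)$ equal $1$ and are unchanged. Hence

$$
(f,\bar\pi^{M_n,0})\ge(f,\pi^{M_n})\Big(1+\frac{d_n\rho_n}{8Z_{M_n}}\Big),\qquad d_n\rho_n\ge2^nr_{M_n}.
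$$

By (11) and $(f,\pi)>0$, the error divided by $r_{M_n}$ tends to infinity in probability. It therefore does so a.s. along a subsequence. $\square$

## Appendix E. Proof of Theorem 4

In this appendix $C$ denotes constants that may depend on the data and on $\mathsf S$.

### Stable densities for small α

Let $\alpha\le1/2$, $\omega=\alpha^{-1}\arctan(\beta\tan\frac{\pi\alpha}2)$ and $\zeta=\delta-\beta\gamma\tan\frac{\pi\alpha}2$. Let $U$ be uniform on $(-\frac\pi2,\frac\pi2)$, and let $V$ be an independent exponential variable with mean one. The Chambers–Mallows–Stuck representation [22] states that $s(\cdot;\theta)$ is the pdf of $\zeta+\gamma X$, where

$$
X=\operatorname{sign}(U+\omega)\Big(\frac{A(U)}V\Big)^{\frac{1-\alpha}\alpha},\qquad
A(u)=\frac{|\sin\alpha(\omega+u)|^{\frac\alpha{1-\alpha}}\cos(\alpha\omega+(\alpha-1)u)}{[\cos(\alpha\omega)\cos u]^{\frac1{1-\alpha}}}.
$$

As $\alpha\to0$ with $\beta$ fixed, $\omega\to\beta\pi/2$ and $A(u)\to1$ for almost every $u$. (This gives the limit $|X|^{-\alpha}\to V$ of Cressie [23].) Conditioning on $U$ yields the Zolotarev-type formula used in [24],

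$$
s(y;\theta)=\frac{\alpha}{(1-\alpha)|y-\zeta|}\cdot\frac1\pi\int R(u)e^{-R(u)}du,\qquad R(u)=A(u)\Big(\frac\gamma{|y-\zeta|}\Big)^{\frac\alpha{1-\alpha}}. \tag{14}
$$

The integral runs over those $u\in(-\frac\pi2,\frac\pi2)$ for which $u+\omega$ has the sign of $y-\zeta$. Since $Re^{-R}\le1/e$,

$$
s(y;\theta)\le\alpha/|y-\zeta|. \tag{15}
$$

Esseen's concentration inequality [25] states that $\mathbb P(|X|\le z)\le Cz\int_{-1/z}^{1/z}|\mathbb Ee^{iuX}|\,du$, with an absolute constant. Here $|\mathbb Ee^{iuX}|=e^{-|u|^\alpha}\le|u|^{-\alpha}$, so

$$
\mathbb P(|X|\le z)\le Cz^\alpha\qquad\text{for all }z>0. \tag{16}
$$

### The tail of the likelihood

We show that, as $x\to\infty$,

$$
\pi(h>e^x)\sim Kx^{-T},\qquad\big(\alpha\mathbf 1\{h>e^x\},\pi\big)=O(x^{-T-1}). \tag{17}
$$

By (7), the region $\gamma\le e^{-x/2}$ has posterior mass $O(e^{-x/2})$. If $\alpha>1/2$ and $\gamma>e^{-x/2}$, Fourier inversion gives $s\le1/\gamma$, so (7) yields $h\le Ce^{x/2}<e^x$ for large $x$. Only the region $\alpha\le1/2$, $\gamma>e^{-x/2}$ remains.

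Split this region according to the observation $y_j$ nearest to $\zeta$. On the $j$-th piece, (15) gives $s(y_t;\theta)/\alpha\le2/\Delta$ for $t\ne j$. It also shows that $h>e^x$ forces $|y_j-\zeta|\le Ce^{-x}$.

Substitute $\alpha=v/x$, and replace $\delta$ by $X=(y_j-\zeta)/\gamma$. The measure $s(y_j;\theta)\,d\delta$ becomes the law of $X$. The contribution of the $j$-th piece to $Zx^T\pi(h>e^x)$ is therefore

$$
\int_0^{\bar\gamma}\!\int_{-1}^1\!\int_0^{x/2}v^{T-1}\,\mathbb E\Big[\mathbf 1_{F_x}\prod_{t\ne j}\frac{s(y_t;\theta)}\alpha\Big]\,dv\,d\beta\,d\gamma, \tag{18}
$$

where $F_x$ is the event that $\theta$ belongs to this piece of $\mathsf S$ and $h(\theta)>e^x$. On $F_x$ we have $|X|\le Ce^{-x/2}$. By (16), the integrand in (18) is at most $Cv^{T-1}e^{-v/2}$.

To find its limit, fix $v$, $\gamma$, $|\beta|<1$, and $(U,V)$ outside a null set. Then $-x^{-1}\log|X|\to v^{-1}\log V$, and there are two cases.

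- If $V<e^v$, then $\gamma|X|e^x\to\infty$, so $F_x$ fails for large $x$.
- If $V>e^v$, then $\zeta$ and $\delta$ tend to $y_j$. In (14), $R(u)\to1$ when $y=y_t$ with $t\ne j$, and $R(u)\to V$ when $y=y_j$. Bounded convergence gives

$$
\frac{s(y_t;\theta)}\alpha\to\frac{1+\beta\operatorname{sign}(y_t-y_j)}{2e|y_t-y_j|}\quad(t\ne j),\qquad\frac{\log h(\theta)}x\to\frac{\log V}v>1.
$$

In the second case, $F_x$ holds for large $x$ if $|y_j|<D$, and fails for large $x$ if $|y_j|>D$.

Since $\mathbb P(V>e^v)=e^{-e^v}$, dominated convergence in (18) proves the first part of (17). Inserting the factor $\alpha=v/x$ in (18) proves the second.

### The clipped estimator

Let $w=g/Z$. The ratios $g/h$ and $w/h$ are bounded above and away from zero, so (17) also holds with $g$ or $w$ in place of $h$. This proves the tail estimate in the theorem. It also gives $(w^p,q)\ge u^{p-1}\pi(w>u)\to\infty$ for $p>1$.

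The quantity $1-(w\wedge u,q)=((1-u/w)_+,\pi)$ lies between $(1-1/\log u)\,\pi(w>u\log u)$ and $\pi(w>u)$. Together with (17), this yields

$$
(w\wedge u,q)=1-\frac{K+o(1)}{(\log u)^T},\qquad(\alpha\,(w\wedge u),q)=(\alpha,\pi)+O\big((\log u)^{-T-1}\big). \tag{19}
$$

For every $\xi>0$,

$$
u^{-1-\xi}\,\pi(u<w\le u^{1+\xi})\le q(w>u)\le1/u,
$$

and the probability on the left is of order $(\log u)^{-T}$. Hence $q(w>u)=u^{-1+o(1)}$.

Fix $0<\xi<\min(\kappa,1-\kappa)$ and let $u_\pm=M^{1-\kappa\pm\xi}$. The number of samples with $w>u_\pm$ is binomial with mean $M^{\kappa\mp\xi+o(1)}$. By Chernoff's bound and the Borel–Cantelli lemma, $u_-\le\mathcal T/Z\le u_+$ a.s. for large $M$.

For $\phi\in\{1,\alpha\}$, the function $\phi\,(w\wedge u_\pm)$ is bounded by $2u_+$ and has variance at most $4u_+$ under $q$. By Bernstein's inequality, its sample mean differs from its expectation by more than $M^{-(\kappa-\xi)/4}$ with probability at most $2\exp(-M^{(\kappa-\xi)/2}/C)$. This is summable in $M$.

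The clipped weights, divided by $Z$, thus lie between $w\wedge u_-$ and $w\wedge u_+$, and the sampling errors of these two bounds are negligible. Using (19) and letting $\xi\downarrow0$ along a sequence, we obtain a.s.

$$
(\alpha,\bar\pi^{M,0})=\frac{(\alpha,\pi)+o\big((\log M)^{-T}\big)}{1-(K+o(1))\big((1-\kappa)\log M\big)^{-T}}.
$$

This gives the stated limit. $\square$

## References

[1] E. Koblents, J. Míguez, A population Monte Carlo scheme with transformed weights and its application to stochastic kinetic models, *Stat. Comput.* 25 (2015).

[2] E. Koblents, J. Míguez, M. A. Rodríguez, A. M. Schmidt, A nonlinear population Monte Carlo scheme for the Bayesian estimation of parameters of α-stable distributions, arXiv:1510.02702.

[3] I. P. Mariño, J. Míguez, A. Zaikin, An iterative importance sampler for Bayesian parameter estimation in stochastic models of multicellular clocks, arXiv:1512.03976.

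[4] J. Míguez, I. P. Mariño, M. A. Vázquez, Analysis of a nonlinear importance sampling scheme for Bayesian parameter estimation in state-space models, arXiv:1702.03146.

[5] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. M. Stuart, Importance sampling: intrinsic dimension and computational cost, *Statist. Sci.* 32 (2017).

[6] S. Chatterjee, P. Diaconis, The sample size required in importance sampling, *Ann. Appl. Probab.* 28 (2018).

[7] G. Deligiannidis, P. E. Jacob, E. M. Khribch, G. Wang, On importance sampling and independent Metropolis–Hastings with an unbounded weight function, arXiv:2411.09514.

[8] A. Block, A. Shetty, Partition function estimation under bounded f-divergence, arXiv:2602.23535.

[9] E. L. Ionides, Truncated importance sampling, *J. Comput. Graph. Statist.* 17 (2008).

[10] P. Orenstein, Robust importance sampling with adaptive winsorization, *Bernoulli* 28 (2022).

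[11] A. Vehtari, D. Simpson, A. Gelman, Y. Yao, J. Gabry, Pareto smoothed importance sampling, *J. Mach. Learn. Res.* 25 (2024).

[12] B. Sprungk, On the local Lipschitz stability of Bayesian inverse problems, *Inverse Problems* 36 (2020).

[13] G. Lugosi, S. Mendelson, Robust multivariate mean estimation: the optimality of trimmed mean, *Ann. Statist.* 49 (2021).

[14] J. Kiefer, Iterated logarithm analogues for sample quantiles when $p_n\downarrow0$, *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, vol. 1 (1972).

[15] E. Haeusler, D. M. Mason, A law of the iterated logarithm for sums of extreme values from a distribution with a regularly varying upper tail, *Ann. Probab.* 15 (1987).

[16] V. Vovk, R. Wang, E-values: calibration, combination and applications, *Ann. Statist.* 49 (2021).

[17] J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith, Combining e-values using demi-supermartingales, arXiv:2603.10329.

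[18] M. Yamazato, Unimodality of infinitely divisible distribution functions of class L, *Ann. Probab.* 6 (1978).

[19] W. H. DuMouchel, On the asymptotic normality of the maximum-likelihood estimate when sampling from a stable distribution, *Ann. Statist.* 1 (1973).

[20] T. Hesterberg, Weighted average importance sampling and defensive mixture distributions, *Technometrics* 37 (1995).

[21] R. J. Serfling, *Approximation Theorems of Mathematical Statistics*, Wiley, 1980.

[22] J. M. Chambers, C. L. Mallows, B. W. Stuck, A method for simulating stable random variables, *J. Amer. Statist. Assoc.* 71 (1976).

[23] N. Cressie, A note on the behaviour of the stable distributions for small index α, *Z. Wahrsch. Verw. Gebiete* 33 (1975).

[24] J. P. Nolan, Numerical calculation of stable densities and distribution functions, *Stoch. Models* 13 (1997).

[25] V. V. Petrov, *Limit Theorems of Probability Theory*, Oxford University Press, 1995.
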